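\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Confidence Bound for\\ Online Linear Optimization under One-bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic linear optimization with binary feedback from the logit model. Zhang, Yang, Jin and Zhou (2015) proved that, with high probability, the unknown parameter stays in an explicit ellipsoid around the iterate of an online Newton step, and deduced a regret bound of $\Ot(d\sqrt{T})$. We give a self-contained proof of their theorem in about one page. The estimation error is bounded deterministically by the log-likelihood ratio between the learner's own predictions and the true model, and this ratio is controlled by adding up the probabilities of disjoint events. The proof needs no variance or moment generating function estimate, no peeling, and no mixture distribution. It covers the original algorithm with every step size and regularization parameter, and it gives a smaller ellipsoid.
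\end{abstract}

\section{Introduction}
In many bandit problems, the learner sees only whether an action succeeded. The standard model for such feedback is the logit model. In round $t$, the learner picks $\x_t$ from a decision set $\D\subseteq\R^d$ and receives a sign $y_t$ with
\begin{equation}\label{eq:model}
\Pr[y_t=y\mid \x_1,y_1,\ldots,\x_{t-1},y_{t-1},\x_t]=\frac{1}{1+\exp(-y\,\x_t^\top\w_*)},\qquad y\in\{\pm1\},
\end{equation}
where $\w_*\in\R^d$ is unknown. Performance is measured by the regret
\begin{equation}\label{eq:regret}
\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{\x\in\D}\x^\top\w_*-\x_t^\top\w_*\Big).
\end{equation}

The algorithm OL$^2$M of \citet{ZYJZ15} attains regret $\Ot(d\sqrt T)$ without storing past observations.\footnote{Here $\Ot$ suppresses logarithmic factors and the dependence on the parameters $R$, $\eta$ and $\lambda$ of Section~\ref{sec:alg}. Theorem numbers and constants refer to the 2015 preprint. The conference version is \citet{ZYJXZ16}.} Their main theorem is a confidence region for $\w_*$ centered at the current iterate $\w_t$ of an online Newton step. To prove it, they split each gradient into its mean and a noise term, and bound the accumulated noise by a martingale concentration argument.

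We show that the splitting can be avoided. Let $f_t$ be the logistic loss in round $t$. The usual calculation for the online Newton step bounds the estimation error by a log-determinant term plus a multiple of
\begin{equation}\label{eq:L}
L_t=\sum_{i=1}^t\big(f_i(\w_*)-f_i(\w_i)\big).
\end{equation}
Since $\w_i$ is computed before $y_i$ is drawn, $\exp(L_t)$ is a ratio of two probabilities of the observed signs, with the true probability in the denominator. Such a ratio ever exceeds $1/\delta$ with probability at most $\delta$, and the theorem follows.

Both ingredients are classical. The first is due to \citet{HAK07} and the second to \citet{Ville39}, and we prove both in full. Our contribution is the observation that they give the theorem with no step in between. We have not found this direct argument in the literature.

\section{Related Work}\label{sec:rel}
The model (\ref{eq:model}) is an instance of the generalized linear bandit of \citet{FCGS10}. We group the earlier confidence bounds by the way they handle randomness.

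\subsection{Concentration of the Gradient Noise}
\citet{ZYJZ15} introduce the expected loss $\bar f_i$, show through the Kullback--Leibler divergence that $\w_*$ minimizes it, and arrive at the martingale $\sum_i[\nabla\bar f_i(\w_i)-\nabla f_i(\w_i)]^\top(\w_i-\w_*)$. They bound it by Bernstein's inequality, with a case distinction and peeling for the random variance, and a union bound over time. The variance term is then absorbed by the curvature of the loss.

\citet{JBNW17} treat generalized linear models through an online-to-confidence-set conversion. They control the noise by the self-normalized inequality of \citet{APS12} and then solve an implicit inequality for the cumulative prediction error. The same self-normalized inequality is used in recent analyses of Newton-type estimators, such as that of \citet{XCJLQ26}.

\subsection{Sequential Likelihood Ratios}
The bound $L_t\le\log(1/\delta)$, which is our Lemma~\ref{lem:ratio}, goes back to \citet{Ville39} and \citet{Wald45}. It is also known as the no-hypercompression inequality \citep{Grunwald07}, and it appears as Proposition~2.1 of \citet{CFKN25}. It underlies the confidence sets of \citet{EMK23}, \citet{KKMM25} and \citet{CFKN25}, all of whom connect it with regret analysis. Their basic constructions are level sets of the likelihood, or sets built from the whole sequence of online predictions. The theorem considered here concerns the last iterate of one specific update.

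\subsection{Online Mirror Descent with Local Curvature}
The arguments closest to ours are those of \citet{LO25} and \citet{ZXZS25}, which build on \citet{FAJC22} and \citet{ZS23}. They also bound the error of the last iterate by a difference of losses and then use Ville's inequality, so this outline should be credited to them. Their difference of losses, however, is $\sum_i(f_i(\w_*)-f_i(\w_{i+1}))$. It is not a log-likelihood ratio, because $\w_{i+1}$ depends on $y_i$. They therefore insert an auxiliary mixture forecaster, and bound the gap between its loss and $f_i(\w_{i+1})$ in a separate argument based on self-concordance. These works study different updates with tuned parameters, and obtain a much better dependence on $\|\w_*\|_2$ than the bounds for OL$^2$M. We do not reprove their results.

\section{Online Learning for Logit Model (OL$^2$M)}
This section recalls the algorithm, states the guarantees, and compares our proof with the earlier ones.

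\subsection{The Algorithm}\label{sec:alg}
The setting is that of \citet{ZYJZ15}. All actions satisfy $\|\x\|_2\le1$, maxima over $\D$ are attained, and $\|\w_*\|_2\le R$ for a known $R$. Write $\|\x\|_A^2=\x^\top A\x$ and
\[
\ell(z)=\log(1+e^{-z}),\qquad f_t(\w)=\ell(y_t\x_t^\top\w),\qquad \beta=\frac{1}{2(1+e^R)}.
\]
Thus $e^{-f_t(\w)}$ is the probability that the logit model with parameter $\w$ assigns to $y_t$. For $|z|\le R$,
\begin{equation}\label{eq:ell}
|\ell'(z)|=\frac1{1+e^z}\le1,\qquad \ell''(z)=\frac{1}{(1+e^{-|z|})(1+e^{|z|})}\ge\beta.
\end{equation}

Fix any $\eta,\lambda>0$ and $\delta\in(0,1)$. Starting from $\w_1=0$ and $Z_1=\lambda I$, the estimate is updated by
\begin{align}
Z_{t+1}&=Z_t+\frac{\eta\beta}{2}\x_t\x_t^\top,\label{eq:Z}\\
\w_{t+1}&=\argmin_{\|\w\|_2\le R}\ \frac12\|\w-\w_t\|_{Z_{t+1}}^2+\eta(\w-\w_t)^\top\nabla f_t(\w_t).\label{eq:update}
\end{align}
Given squared radii $\gamma_t$, OL$^2$M selects its actions optimistically:
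\begin{equation}\label{eq:action}
(\x_t,\wh_t)\in\argmax_{\x\in\D,\ \w\in\C_t}\x^\top\w,\qquad \C_t=\big\{\w:\|\w-\w_t\|_{Z_t}^2\le\gamma_t\big\}.
\end{equation}

\subsection{Theoretical Guarantees}
The confidence bound holds for (\ref{eq:action}), and for any other rule that determines $\x_t$ from $y_1,\ldots,y_{t-1}$. Randomized rules, including random tie-breaking, are covered by conditioning on their random seed.

\begin{thm}\label{thm:conf}
With probability at least $1-\delta$, the iterates (\ref{eq:Z})--(\ref{eq:update}) satisfy, for all $t\ge1$,
\[
\|\w_t-\w_*\|_{Z_t}^2\le\rho_t:=\lambda R^2+2\eta\left[\log\frac1\delta+\frac1\beta\log\frac{\det Z_t}{\det Z_1}\right].
\]
\end{thm}

Theorem~1 of \citet{ZYJZ15} is the same statement with $\rho_{t+1}$ replaced by
\begin{equation}\label{eq:gamma}
\gamma_{t+1}=\max\Big(\lambda,\frac{\eta\beta}{2}\Big)R^2+2\eta\left[4R+\Big(\frac4\beta+\frac{8R}3\Big)\tau_t+\frac1\beta\log\frac{\det Z_{t+1}}{\det Z_1}\right],
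\end{equation}
where $\tau_t=\log(2\lceil2\log_2t\rceil t^2/\delta)$.\footnote{At $t=1$ the ceiling is zero, and we read it as $1$ so that $\tau_1$ is defined. The preprint does not specify $\gamma_1$, and we take $\gamma_1=\max(\lambda,\eta\beta/2)R^2$.} Since $\tau_t\ge\log(1/\delta)$ and $4/\beta\ge1$, we have $\rho_t\le\gamma_t$ for all $t$. Hence Theorem~\ref{thm:conf} implies their theorem with its exact constants. The coefficient of $\log(1/\delta)$ no longer depends on $R$, while the determinant term is unchanged. The usual estimate of that term gives the following.

\begin{cor}\label{cor:order}
For all $t\ge1$,
\[
\log\frac{\det Z_{t+1}}{\det Z_1}\le d\log\Big(1+\frac{\eta\beta t}{2\lambda d}\Big).
\]
In particular, for fixed $R,\eta,\lambda,\delta$, both $\rho_t$ and the $\gamma_t$ of (\ref{eq:gamma}) are $O(d\log(t+1))$.
\end{cor}

We also recover the regret bound, Theorem~3 of \citet{ZYJZ15}.

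\begin{thm}\label{thm:regret}
Run OL$^2$M with $\gamma_t$ from (\ref{eq:gamma}), or with the smaller choice $\gamma_t=\max(\rho_t,\eta\beta R^2/2)$. With probability at least $1-\delta$, for all $T\ge1$,
\[
\mathrm{Reg}_T\le4\sqrt{\frac{\gamma_TT}{\eta\beta}\log\frac{\det Z_{T+1}}{\det Z_1}}.
\]
\end{thm}

By Corollary~\ref{cor:order}, this is $\Ot(d\sqrt T)$. The function $1/(1+e^{-z})$ is increasing and $\frac14$-Lipschitz, so the regret measured in success probabilities is at most $\mathrm{Reg}_T/4$.

\subsection{Comparison with Earlier Proofs}
Each analysis of an online estimator in Section~\ref{sec:rel} contains a deterministic calculation for the update, and so does ours. They differ in the random term that this calculation leaves, and in the work needed to bound it.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.23\textwidth}p{0.22\textwidth}p{0.45\textwidth}}
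\hline
Analysis & Random term & Steps used to bound it\\
\hline
\citet{ZYJZ15} & gradient noise & variance bound, Bernstein's inequality, peeling, union bound, absorption of the variance\\
\citet{JBNW17} & gradient noise & sub-Gaussian bound, self-normalized inequality, solution of an implicit inequality\\
\citet{LO25}, \citet{ZXZS25} & loss gap at $\w_{i+1}$ & mixture forecaster, self-concordance bound on its extra loss, likelihood-ratio bound\\
This paper & loss gap at $\w_i$ & likelihood-ratio bound\\
\hline
\end{tabular}
\end{center}

One could shorten the first two proofs by using Hoeffding's lemma and Ville's inequality with a fixed exponent. That route still has to center the gradient, bound a moment generating function, and tune the exponent against the curvature. Our proof needs none of these three steps.

\section{Analysis}
Besides Taylor's theorem and the optimality condition for a projection, we use the rank-one identity
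\begin{equation}\label{eq:det}
\det(A+c\,\x\x^\top)=\big(1+c\|\x\|_{A^{-1}}^2\big)\det A,\qquad A\succ0,\ c\in\R.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conf}}
Define the potential
\[
\Phi_t=\frac{\|\w_t-\w_*\|_{Z_t}^2}{2\eta}-\frac1\beta\log\frac{\det Z_t}{\det Z_1}.
\]
The first lemma is the one-step calculation of \citet{HAK07}, as adapted to the matrix (\ref{eq:Z}) by \citet{ZYJZ15}. We keep the realized losses in it and take no expectation.

\begin{lemma}\label{lem:step}
For every feedback sequence and every $t\ge1$, $\ \Phi_{t+1}-\Phi_t\le f_t(\w_*)-f_t(\w_t)$.
\end{lemma}

The second is Ville's inequality for the sum $L_t$ in (\ref{eq:L}), where $L_0=0$.

\begin{lemma}\label{lem:ratio}
With probability at least $1-\delta$, $\ L_t\le\log(1/\delta)$ for all $t\ge0$.
\end{lemma}

Summing Lemma~\ref{lem:step} and using $\w_1=0$, we find that on the event of Lemma~\ref{lem:ratio},
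\[
\Phi_t\le\Phi_1+L_{t-1}\le\frac{\lambda R^2}{2\eta}+\log\frac1\delta\qquad\text{for all }t\ge1.
\]
Multiplying by $2\eta$ gives the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Let $\uu=\w_t-\w_*$ and $\g=\nabla f_t(\w_t)=\ell'(y_t\x_t^\top\w_t)\,y_t\x_t$. Completing the square in (\ref{eq:update}) shows that $\w_{t+1}$ is the projection of $\vv=\w_t-\eta Z_{t+1}^{-1}\g$ onto the ball $\{\|\w\|_2\le R\}$ in the norm $\|\cdot\|_{Z_{t+1}}$. The ball contains $\w_*$, so $(\vv-\w_{t+1})^\top Z_{t+1}(\w_{t+1}-\w_*)\ge0$, and $\w_{t+1}$ is at least as close to $\w_*$ as $\vv$ is. Expanding $\|\vv-\w_*\|_{Z_{t+1}}^2$ with (\ref{eq:Z}) gives
\begin{equation}\label{eq:expand}
\frac{\|\w_{t+1}-\w_*\|_{Z_{t+1}}^2}{2\eta}
\le\frac{\|\uu\|_{Z_t}^2}{2\eta}+\Big[\frac\beta4(\x_t^\top\uu)^2-\g^\top\uu\Big]+\frac\eta2\|\g\|_{Z_{t+1}^{-1}}^2.
\end{equation}
Both $y_t\x_t^\top\w_t$ and $y_t\x_t^\top\w_*$ lie in $[-R,R]$. By Taylor's theorem and (\ref{eq:ell}),
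\[
f_t(\w_*)-f_t(\w_t)\ge-\g^\top\uu+\frac\beta2(\x_t^\top\uu)^2,
\]
so the bracket in (\ref{eq:expand}) is at most $f_t(\w_*)-f_t(\w_t)$. For the last term, use $|\ell'|\le1$, then (\ref{eq:det}) with $A=Z_{t+1}$ and $c=-\eta\beta/2$, and then $1-a\le\log(1/a)$:
\[
\frac\eta2\|\g\|_{Z_{t+1}^{-1}}^2\le\frac\eta2\|\x_t\|_{Z_{t+1}^{-1}}^2
=\frac1\beta\Big(1-\frac{\det Z_t}{\det Z_{t+1}}\Big)
\le\frac1\beta\log\frac{\det Z_{t+1}}{\det Z_t}.
\]
Substituting the two bounds into (\ref{eq:expand}) proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}
For a string of signs $s=(y_1,\ldots,y_t)$, run the algorithm on $s$ and put
\[
P(s)=\prod_{i=1}^te^{-f_i(\w_*)},\qquad Q(s)=\prod_{i=1}^te^{-f_i(\w_i)},\qquad\text{so that}\quad L_t=\log\frac{Q(s)}{P(s)}.
\]
By (\ref{eq:model}), $P(s)$ is the probability that the feedback begins with $s$. Likewise, $Q(s)$ is the probability of this event when each $y_i$ is drawn from (\ref{eq:model}) with $\w_i$ in place of $\w_*$. This second experiment is well defined because $\x_i$ and $\w_i$ depend only on $y_1,\ldots,y_{i-1}$.

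Let $S$ be the set of strings that satisfy $P(s)<\delta Q(s)$ and have no proper prefix that does. The events ``the feedback begins with $s$'', for $s\in S$, are disjoint, so $\sum_{s\in S}Q(s)\le1$. Therefore
\[
\Pr\Big[\exists t:\ L_t>\log\frac1\delta\Big]=\sum_{s\in S}P(s)\le\delta\sum_{s\in S}Q(s)\le\delta,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
This is the optimism argument of \citet{DHK08} and \citet{APS11}, also used by \citet{ZYJZ15}. Both choices of $\gamma_t$ are nondecreasing and satisfy $\gamma_t\ge\max(\rho_t,\eta\beta R^2/2)$. On the event of Theorem~\ref{thm:conf}, we thus have $\w_*\in\C_t$ for all $t$. By (\ref{eq:action}), the $t$-th term $r_t\ge0$ of (\ref{eq:regret}) satisfies
\[
r_t\le\x_t^\top(\wh_t-\w_*)\le\|\wh_t-\w_*\|_{Z_t}\|\x_t\|_{Z_t^{-1}}\le2\sqrt{\gamma_t}\,\|\x_t\|_{Z_t^{-1}}.
\]
Also $r_t^2\le4R^2\le8\gamma_t/(\eta\beta)$. Using $\min(a,1)\le2\log(1+a)$ for $a\ge0$, and then (\ref{eq:det}), we get for $t\le T$
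\[
r_t^2\le\frac{8\gamma_T}{\eta\beta}\min\Big(\frac{\eta\beta}2\|\x_t\|_{Z_t^{-1}}^2,\,1\Big)\le\frac{16\gamma_T}{\eta\beta}\log\frac{\det Z_{t+1}}{\det Z_t}.
\]
The right side telescopes over $t$, and $\mathrm{Reg}_T\le\big(T\sum_{t=1}^Tr_t^2\big)^{1/2}$ gives the bound. \qed

\section{Conclusions}
The confidence region of OL$^2$M follows from a one-step potential inequality and a comparison of two probability distributions on strings of signs. This proves the main theorem of \citet{ZYJZ15} with a smaller radius, and their regret bound follows as before.

The factor $1/\beta$ in front of the log-determinant remains, and it is exponential in $R$. The estimators of \citet{LO25} and \citet{ZXZS25} avoid this factor. We do not know whether their guarantees can also be proved without an auxiliary mixture forecaster.

\appendix
\section{Proof of Corollary~\ref{cor:order}}
By (\ref{eq:Z}) and $\|\x_i\|_2\le1$, the trace of $Z_{t+1}$ is at most $\lambda d+\eta\beta t/2$. The arithmetic--geometric mean inequality for its eigenvalues gives $\det Z_{t+1}\le(\lambda+\eta\beta t/(2d))^d$. Dividing by $\det Z_1=\lambda^d$ proves the first claim. The second follows because $\tau_t=O(\log(t+1))$ for fixed $\delta$. \qed

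\end{document}
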